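# Adapting to a Rough Error Density in Nonparametric Regression: A Polynomial-Time Estimator and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when adaptation to an unknown error density is computationally feasible. The regression function is β-Hölder on $[0,1]^d$, with $\beta\le1$, and is normalized to vanish at the origin. The error density lies between two multiples of the Laplace density. It need not be smooth or symmetric, and it may depend on the sample size. The benchmark is the local likelihood rate, computed with smoothed Fisher information. Up to a polylogarithmic loss of sample size, exhaustive search always attains this rate, and a polynomial-time estimator attains it whenever $\beta/d\le(1+\sqrt{17})/8\approx0.64$. Above this threshold, polynomial time suffices for benchmark rates $n^{-\gamma}$ with $\gamma\le\beta^2/(4\beta^2-1)$. For every larger $\gamma<\beta$, estimators of coordinate degree at most $n^c$, for some $c>0$, are in the worst case essentially no better than kernel smoothing.

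*Keywords:* Adaptive estimation; Local likelihood; Low-degree estimators; Nonparametric regression; Statistical–computational gap.

## 1 Introduction

In many regression models, ignorance of the error distribution costs nothing in large samples. The idea is due to Stein (1956), and Stone (1975) and Bickel (1982) established it for location and linear models. The usual construction fits a pilot, estimates the score from its residuals, and takes a likelihood step.

Linton and Xiao (2001) carried this construction to the model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
For smooth $m$ and a fixed, smooth, symmetric error density $f$, they matched the infeasible local likelihood estimator of Staniswalis (1989). They noted that the pilot limits how well $f$ is estimated, that irregular densities permit faster rates, and that iterating their step might help. Young, Shah and Samworth (2026) removed the symmetry and independence assumptions, given a consistent score estimator.

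These results concern the constant in the usual rate $n^{-\beta/(2\beta+d)}$. Much larger gains are available when $f$ has fine structure. But structure finer than the pilot's error can be erased from the distribution of the residuals. One then needs $f$ to improve the pilot, and a better pilot to learn $f$.

We study when this circle can be broken efficiently, for $\beta$-Hölder $m$ with $\beta\le1$ and $m(0)=0$, and for densities within constant factors of the Laplace density. Put
$$s=\frac\beta d,\qquad s_*=\frac{1+\sqrt{17}}8,\qquad \gamma_c=\frac{s^2}{4s^2-1}\quad(\gamma_c=\infty\text{ if }s\le\tfrac12).$$
Depending on $f$, the benchmark rate $n^{-\gamma}$ has an exponent between $s/(2s+1)$ and $s$. Ignoring logarithms, we prove three things.

1. Exhaustive search attains every such rate without knowing $f$.
2. A polynomial-time estimator attains it when $\gamma\le\gamma_c$. This covers all rates when $s\le s_*$, and in particular whenever $d\ge2$.
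3. If $\gamma_c<\gamma<s$, sums of functions of at most $n^c$ responses each cannot, in the worst case, improve on the kernel rate by more than $n^{\epsilon}$. Here $\epsilon>0$ is arbitrary and $c>0$ depends on it. Such sums do attain $n^{-\gamma}$ on the same instances when they are given $f$.

For Lipschitz regression on one covariate, $\gamma_c=1/3$. There, every polynomial gain over kernel smoothing meets the barrier.

Rate adaptation to irregular errors has been studied in several settings. Jirak, Meister and Reiß (2014) treat one-sided errors. The ρ-estimators of Baraud, Birgé and Sart (2017) handle families of error densities, with no running-time guarantee, and our first statement is in their spirit. For a location parameter, see Kao, Xu and Zhang (2024) and Compton and Valiant (2025). Smoothed Fisher information was used as a finite-sample benchmark by Gupta, Lee, Price and Valiant (2022).

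The closest computational work is Compton and Schramm (2026), on linear regression. They adapt in polynomial time to symmetric log-concave errors, and give statistical query evidence of hardness for mixtures when there are many covariates. Our algorithm needs no shape constraint, and our barrier occurs with one covariate.

Locally, (1) shows many shifted copies of one unknown signal. It therefore resembles multi-reference alignment (Perry et al., 2019; Romanov, Bendory and Ordentlich, 2021) and multi-frequency synchronization (Kireeva, Bandeira and Kunisky, 2024). We alternate spectral projection with multiplication, as Liu and Li (2022) do for clustering. The new mechanism is spatial. Two features of nearby frequencies combine into one of low frequency, which can be averaged over a larger region of covariates. This squares the signal-to-noise ratio. The lower bound uses the cumulant method of Schramm and Wein (2022), with degree measured as in Kunisky (2024).

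Section 2 describes the benchmark and the estimator. Section 3 states the results, and Section 4 gives some special cases. Proofs are in the appendix.

We write $\ell=\lceil\log n\rceil$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed parameters. The sample size is always taken sufficiently large.

## 2 The Model and Estimator

### 2.1 The Model and an Infeasible Benchmark

Fix $0<\beta\le1$, $L>0$ and $A\ge12$. Let $\Sigma$ be the set of functions on $[0,1]^d$ with
$$m(0)=0,\qquad |m(x)-m(x')|\le L|x-x'|_\infty^\beta .$$
Let $\mathcal F$ be the set of densities with $A^{-1}\le f(y)e^{|y|}\le A$ for all $y$. The errors are not centered; they absorb the intercept.

Local likelihood with bandwidth $h$ has bias of order $\delta=h^\beta$ and variance of order $1/(nh^dI(f))$, where $I$ is Fisher information. Variation of $m$ inside the window blurs $f$ at scale $\delta$. We therefore put $f_\delta=f*N(0,\delta^2)$ and $I_\delta(f)=I(f_\delta)$. Balancing squared bias and variance leads to the classes
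$$\mathcal F_n(\delta)=\{f\in\mathcal F:\ n\delta^{2+1/s}I_\delta(f)\ge\ell^{a}\},\qquad 0<\delta\le1,\tag{2}$$
where $a$ is a constant. Since $I_\delta\le\delta^{-2}$, the class is empty unless $\delta\ge(\ell^a/n)^s$.

**PROPOSITION 1.** *Assume A1–A3 below. Let $\delta=n^{-\gamma}$ with $s/(2s+1)<\gamma<s$. There is $f\in\mathcal F_n(\delta)$ such that every estimator of $m(1,\dots,1)$, even one that is given $f$, has maximal mean squared error over $\Sigma$ at least $c\delta^2\ell^{-2a}$.*

Thus, up to logarithms, $\delta$ is the best accuracy that an oracle can guarantee on $\mathcal F_n(\delta)$.

### 2.2 Our Estimator

Split the data into $\ell^4$ subsamples of size $n_0=\lfloor n/\ell^4\rfloor$. Each operation uses new subsamples, except that different runs of Step 2 may share theirs. All of Step 3 uses one reserved subsample. The constants $C_0,\dots,C_4$ are fixed in the appendix.

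For $r\le1$, let $\mathcal P(r)$ be the coarsest partition into dyadic cubes whose side $h$ satisfies $2L(2h)^\beta\le r$. It has $\asymp r^{-1/s}$ cells $B$, with centers $x_B$. For $g\in\Sigma$, both $m$ and $m-g$ vary by at most $r$ over two adjacent cells. To *interpolate* numbers $(t_B)$ is to form
$$\tilde g(x)=\min_B\{t_B+L|x-x_B|_\infty^\beta\},\qquad g=\tilde g-\tilde g(0)\in\Sigma.$$
A *robust mean* is the median of the means of $C\ell$ equal groups. Medians of complex numbers are taken separately for real and imaginary parts.

**Step 1 (pilot).** Put $r_0=(\ell/n_0)^{s/(2s+1)}$ and $\Delta_0=C_0r_0$. Let $g_0$ interpolate the robust means of $Y$ over the cells of $\mathcal P(r_0)$.

**Step 2 (templates).** Put $P=\ell^2$. Run the following for each $\sigma=\pm1$ and each power of two $W\in[1,n]$. For $\omega\in\Omega_W=(2\pi/P)\mathbb Z\cap[W,2W)$, define
$$V_\omega=P^{-1/2}\,1\{|Y|\le P/2\}\exp\{\sigma(Y-g_0(X))/2+i\omega Y\}.$$
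Start from $(g,\Delta)=(g_0,\Delta_0)$. While $W\Delta>1/8$, update $g$ by the routine of Section 2.3 and halve $\Delta$. Then compute the robust means of $V_\omega e^{-i\omega g(X)}$ and normalize them to a unit vector $u$. We call $(\sigma,W,u)$ a *template*. A run that meets an undefined operation is abandoned.

**Step 3 (tracking).** Consider every template and every dyadic $r\le\min(\Delta_0,1/W)/C_2$ with $|\mathcal P(r)|\le n_0/\ell^2$. For $B\in\mathcal P(r)$ and $t\in n^{-2}\mathbb Z$, let $\hat\Psi_B(t)$ be the robust mean over $B$ of $\sum_\omega\bar u_\omega V_\omega e^{-i\omega t}$. This function of $t$ has period $P$. Let $B_0$ be the cell at the origin. Accept the template at resolution $r$ if
$$rW\max_t|\hat\Psi_{B_0}(t)|\ \ge\ \varsigma(r):=\{\ell/(n_0r^{1/s})\}^{1/2}.\tag{3}$$

If nothing is accepted, output $g_0$. Otherwise take an accepted pair with the smallest $r$, and let $t_{B_0}$ maximize $|\hat\Psi_{B_0}|$. Move outward along a spanning tree of adjacent cells. At each cell, choose $t_B$ within $1/(10W)$ of its parent's value to minimize $|\hat\Psi_B(t_B)-\hat\Psi_{B_0}(t_{B_0})|$. The estimator $\hat m$ interpolates $(t_B)$.

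The *exhaustive estimator* $\hat m_E$ differs only in how it chooses $u$. Take a minimal $1/(8W)$-net of $\Sigma$ in the uniform norm and a minimal $1/8$-net of the unit sphere. Over $(g,u)$ in these nets, maximize the median of $\lceil\ell^3W^{1/s}\rceil$ group means of $\operatorname{Re}\sum_\omega\bar u_\omega V_\omega e^{-i\omega g(X)}$.

### 2.3 Sharpening the Residuals

The routine receives $g$ with $\|m-g\|_\infty\le\Delta$ and aims to halve the error. Let $\tau$ be a small negative power of $\ell$, fixed in Section 5.2.2.

A *field of level $p$* has a scale $H$ and $K$ frequencies in $[H,2H)$, possibly repeated. It also has a rule that turns $2^p$ new subsamples into vectors $Z_B\in\mathbb C^K$, one for each of the $M$ cells of $\mathcal P(\tau/H)$. Each use of the rule gives a *copy* of the field.

The field of level 0 has $H=W$, frequencies $\Omega_W$, and
$$Z_{B,\omega}=(C_4N)^{-1/2}\sum V_\omega e^{-i\omega g(X)},$$
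where the sum is over $N=\lfloor n_0/(2AM)\rfloor$ observations in $B$. We repeat the following operations, abandoning the run if the level exceeds $\lceil\log_2\ell\rceil$.

**Project.** Cut $[H,2H)$ into $Q=\lceil H\Delta/\tau\rceil$ *bands* of width $\tau/\Delta$. Band $j$ has left endpoint $\nu_j$ and $K_j$ coordinates, which form a subvector $Z_B^j$. Empty bands are ignored. From two copies $Z,Z'$, compute the robust average $\hat E_j$ of $Z_B^j(Z_B'^j)^*$ described in Lemma R1. Let $\hat\alpha_j=\|\hat E_j\|$, and let $u_j$ be a leading left singular vector. Retain the band if $\hat\alpha_j\ge102\lambda_j$, where
$$\lambda_j=C_3\{(\ell K_j/M)^{1/2}+\ell K_j/M\}.$$
For later copies write $z_{B,j}=u_j^*Z_B^j$.

**Stop** if some retained band has $\hat\alpha_j\ge\ell^2$. Take the median of $C\ell$ copies of $z_{B,j}$. Choose arguments $\vartheta_B$ of these medians so that adjacent ones differ by less than $\pi$. Return the interpolant of $g(x_B)+\vartheta_B/\nu_j$.

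**Multiply** otherwise. Group the retained bands by the dyadic interval $[w,2w)$ containing $\hat\alpha_j$, and take the group with the largest total. Order it by frequency, keep every $\lceil1/\tau\rceil$-th band, and form disjoint consecutive pairs $(j,j')$. Discard the half of the pairs with the largest gaps $\nu_{j'}-\nu_j$. Of the rest, keep those whose gap lies in the most frequent dyadic interval $[H_+,2H_+)$.

These gaps are the frequencies of the next field. Each $B_+\in\mathcal P(\tau/H_+)$ contains the same number $R$ of old cells. From two copies $z,z'$, put
$$Z^+_{B_+,(j,j')}=(5\ell^2R)^{-1/2}\sum_{B\subset B_+}z_{B,j'}\,\overline{z'_{B,j}}.\tag{4}$$

Altogether $\hat m$ uses polynomially many elementary real operations and singular value decompositions of matrices of polynomial size. This is what we mean by polynomial time.

## 3 Main Results

### 3.1 Assumptions

**A1.** The $X_i$ are i.i.d. on $[0,1]^d$, with density between $1/A$ and $A$.

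**A2.** The $\varepsilon_i$ are i.i.d., independent of the covariates, with density $f\in\mathcal F$.

**A3.** $m\in\Sigma$, and $\beta\le1$, $L$ and $A$ are known.

Both $m$ and $f$ may change with $n$.

An estimator has *order* (or coordinate degree) at most $D$ if it can be written as
$$F=\sum_{S\subset\{1,\dots,n\},\ |S|\le D}F_S\big(X_1,\dots,X_n;\ (Y_i)_{i\in S}\big),$$
with each $F_S$ square integrable in its responses under the product Laplace law. Examples are linear smoothers, U-statistics of order $D$, and polynomials of degree $D$ in arbitrary bounded transformations of single responses.

### 3.2 Rates of Convergence

**THEOREM 1.** *Assume A1–A3, and let the constant $a$ in (2) be sufficiently large. For large $n$, the following hold uniformly over $\delta\in(0,1]$, $m\in\Sigma$ and $f\in\mathcal F_n(\delta)$.*

*(i) $\Pr(\|\hat m_E-m\|_\infty>\delta)\le n^{-2}$.*

*(ii) If $\delta\ge n^{-\gamma_c}$, the polynomial-time estimator satisfies $\Pr(\|\hat m-m\|_\infty>\delta)\le n^{-2}$.*

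*Neither estimator uses $f$ or $\delta$. If $s\le s_*$, the restriction in (ii) holds automatically.*

**THEOREM 2.** *Assume A1–A3 and $s>s_*$, so that $d=1$. Fix $\gamma\in(\gamma_c,\beta)$ and $\epsilon>0$, and put $\delta=n^{-\gamma}$. There are $c>0$ and, for large $n$, sets $\Theta_n\subset\Sigma\times\mathcal F_n(\delta)$ with the following properties.*

*(i) Every estimator $F$ of order at most $n^c$ satisfies*
$$\sup_{(m,f)\in\Theta_n}E\{F-m(1)\}^2\ \ge\ n^{-2\beta/(2\beta+1)-\epsilon}.$$

*(ii) An estimator of order $O(\ell^2)$ that is given $f$ has mean squared error $O(\delta^2)$ for $m(1)$, uniformly on $\Theta_n$.*

REMARK 1. The exponent comes from a count. At resolution $\delta$ there are $M\approx\delta^{-1/s}$ cells and $K\approx1/\delta$ Fourier coefficients. The pilot keeps the coefficients in phase only within each of $Q\approx\Delta_0/\delta$ bands. Principal components recover the bands when $M\gtrsim KQ$, which means $\gamma\le\gamma_c$. This covers every $\gamma\le s$ exactly when $4s^2-s-1\le0$.

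REMARK 2. Theorem 2 is unconditional, but it concerns estimators of low order. That class does not contain every polynomial-time procedure, and $\hat m$ itself uses medians and thresholds. The theorem is thus evidence of computational hardness of the usual low-degree kind. It is not a lower bound on running time. Part (ii) shows that the obstruction comes from not knowing $f$.

REMARK 3. By Proposition 1 and Theorem 1(i), $n^{-\gamma}$ is the minimax rate on $\mathcal F_n(n^{-\gamma})$ up to logarithms, whether or not $f$ is known. We do not claim optimality at each individual $f$. Particular shapes of $f$ may also be computationally easier than the worst case.

REMARK 4. In Theorem 1, the lower envelope on $f$ serves only to bound $I_\delta(f)$ by a multiple of $\int(f_\delta')^2e^{|y|}dy$. With this integral in place of $I_\delta$ in (2), the theorem holds for all $f\le Ae^{-|y|}$. This includes Gaussian and uniform errors. The corresponding threshold for $\beta>1$ remains open.

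## 4 Some Special Cases

Table 1 lists rate exponents. The last two columns give the upper ends of the ranges of $\gamma$ covered by the two parts of Theorem 1. Where they differ, Theorem 2 applies to every $\gamma$ strictly between them.

TABLE 1: Rate exponents

| $(\beta,d)$ | Kernel smoothing | Polynomial time | Exhaustive search |
|---|---|---|---|
| $(1,2)$ | $1/4$ | $1/2$ | $1/2$ |
| $(3/5,1)$ | $3/11$ | $3/5$ | $3/5$ |
| $(3/4,1)$ | $3/10$ | $9/20$ | $3/4$ |
| $(1,1)$ | $1/3$ | $1/3$ | $1$ |

A larger dimension helps adaptation, because it supplies more cells relative to the number of relevant features of $f$.

## 5 Appendix

### 5.1 Preliminaries

"With high probability" (w.h.p.) means with failure probability at most $n^{-C}$. The exponent $C$ can be made large enough for all the union bounds below by adjusting constants.

In Sections 5.1 and 5.2 we condition on the design and on the subsamples already used. By Chernoff's bound, w.h.p. each subsample has at least $n_0v/(2A)$ points in every dyadic cube of volume $v\ge\ell^2/n_0$.

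Suppose $G$ independent variables have variances at most $v$ and means within $b$ of $\mu$. By the inequalities of Chebyshev and Hoeffding,
$$|\text{median}-\mu|\le\sqrt2\,(b+2\sqrt v)\quad\text{with probability at least }1-e^{-G/8}.\tag{5}$$

Next suppose $|t_B-m(x_B)-t_0|\le b$ on $\mathcal P(r)$, for some constant $t_0$. Then $-b\le\tilde g-m-t_0\le b+r$, so the interpolant satisfies
$$\|g-m\|_\infty\le2b+r.\tag{6}$$
By (5) and (6), $\|g_0-m\|_\infty\le\Delta_0$ w.h.p., for a suitable $C_0$. We work on this event.

Let $\phi_\omega=P^{-1/2}\int e^{\sigma y/2+i\omega y}f(y)\,dy$. These are the Fourier coefficients of the $P$-periodization of $e^{\sigma y/2}f$, so $\sum_\omega|\phi_\omega|^2\lesssim1$. Direct integration gives
$$E(V_\omega\mid X=x)=e^{\sigma(m-g_0)(x)/2}\,e^{i\omega m(x)}\phi_\omega+O(e^{-P/4}).\tag{7}$$
Since $e^{\sigma(y-g_0(x))}f(y-m(x))$ is bounded, Parseval's identity gives
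$$E\Big(\big|\textstyle\sum_\omega\bar u_\omega V_\omega\big|^2\ \Big|\ X=x\Big)\le C_4|u|^2.\tag{8}$$

**LEMMA A.** *Let $f\in\mathcal F_n(\delta)$ with $\delta<\Delta_0$. There are $\sigma$ and a power of two $1\le W\le\ell/\delta\le n$ such that, with $\phi=(\phi_\omega)_{\omega\in\Omega_W}$ and $\delta_*=\min(\delta,1/W)$,*
$$nW^{-1/s}|\phi|^2\ \ge\ n\delta_*^{2+1/s}W^2|\phi|^2\ \gtrsim\ \ell^{a-1}.\tag{9}$$

PROOF. Since $f_\delta\gtrsim e^{-|y|}$, we have $I_\delta\lesssim\sum_\sigma\int F_\sigma^2$, where $F_\sigma=f_\delta'e^{\sigma y/2}$. Also $|F_\sigma|\lesssim\delta^{-1}e^{-|y|/2}$, and $\delta\ge\ell^a/n$. With $z=\sigma/2+i\omega$,
$$\int F_\sigma e^{i\omega y}dy=-z\,e^{\delta^2z^2/2}P^{1/2}\phi_\omega .$$
Parseval's identity for the periodization of $F_\sigma$ therefore yields
$$I_\delta\lesssim1+\sum_\sigma\sum_{1\le\omega\le\ell/\delta}\omega^2e^{-\delta^2\omega^2}|\phi_\omega|^2.$$
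Because $\delta<\Delta_0$, (2) gives $I_\delta\gtrsim\ell^{a-5}\to\infty$. Hence one of the $O(\ell)$ dyadic blocks has $W^2e^{-\delta^2W^2}|\phi|^2\gtrsim I_\delta/\ell$. Now use (2) and the inequality $\delta^{2+1/s}e^{-\delta^2W^2}\lesssim\delta_*^{2+1/s}$. ■

We call this pair $(\sigma,W)$ *good*.

### 5.2 Proof of Theorem 1

For a template, put $\Psi_u(t)=\sum_\omega\bar u_\omega\phi_\omega e^{i\omega t}$ and $S(u)=\|\Psi_u\|_\infty\lesssim1$. We first show that it suffices to find a template at the good pair with $S(u)\ge|\phi|/2$. We then find one.

#### 5.2.1 The Tracking Step

**LEMMA T1.** *Write $\Psi=\Psi_u$ and $S=S(u)>0$. Let $r\ge1/n$ and $rW\le\eta\le10^{-3}$. Suppose $|\hat\Psi_B(t)-\Psi(m(x_B)-t)|\le\eta S$ for all cells and grid points. Then Step 3 gives $|m(x_B)-t_B-v_0|\le10\eta/W$ for all $B$, where $v_0=m(x_{B_0})-t_{B_0}$.*

PROOF. Apply Bernstein's inequality for functions of bounded spectrum to $\Psi$ and to $e^{-3iWt/2}\Psi$. It gives
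$$|\Psi'|\le2WS,\qquad|\Psi''|\le4W^2S,\qquad|\Psi'-\tfrac32iW\Psi|\le WS/2.$$
Rounding to the grid changes $\Psi$ by at most $\eta S$. Hence $|\Psi(v_0)|\ge(1-3\eta)S$, and so $|\Psi'(v_0)|\ge0.9WS$. Taylor's formula gives
$$|\Psi(v)-\Psi(v_0)|\ge\tfrac12WS|v-v_0|\qquad\text{for }|v-v_0|\le1/(5W).\tag{10}$$

Suppose the claim holds at the parent of $B$. Then every candidate $t$ puts $v=m(x_B)-t$ in the range of (10). The grid point nearest to $m(x_B)-v_0$ is a candidate, and its criterion is at most $3\eta S$. The minimizer therefore has $|\Psi(v)-\Psi(v_0)|\le5\eta S$. By (10), the claim holds at $B$. ■

**LEMMA T2.** *W.h.p. the output of Step 3 has error at most $\Delta_0$. It has error at most $\delta$ if $\delta<\Delta_0$ and the good pair has a template with $S(u)\ge|\phi|/2$.*

PROOF. For $r\le\Delta_0$ we have $\Delta_0\lesssim\varsigma(r)$. So (5), (7) and (8) give, w.h.p. for all templates, resolutions, cells and grid points,
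$$|\hat\Psi_B(t)-\Psi(m(x_B)-t)|\le C_1\{rWS+\varsigma(r)\},\tag{11}$$
with $C_1\ge1$. Take $C_2=3000C_1$, and let $\hat S=\max_t|\hat\Psi_{B_0}(t)|$.

If (3) holds, then $\hat S\le S+C_1rW(S+\hat S)$, so $0<\hat S\le2S$. Lemma T1 then applies with $\eta=3C_1rW$. By (6), any accepted pair gives error at most $61C_1r\le C_2r\le\Delta_0$.

Conversely, if $rWS\ge2\varsigma(r)$, then (11) gives $\hat S\ge S/2$, so (3) holds. By (9), this happens for the given template and the dyadic $r\in(\delta_*/(2C_2),\delta_*/C_2]$. This $r$ is among those examined, because (9) also gives $nr^{1/s}\gtrsim\ell^{a-1}$. The error is therefore at most $\delta_*\le\delta$. ■

#### 5.2.2 The Sharpening Routine

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $T_B$ be independent centered $k\times k$ matrices with $\|T_B\|\le b$. If $\|\sum ET_BT_B^*\|$ and $\|\sum ET_B^*T_B\|$ are at most $v$, then
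$$\Pr\Big(\big\|\textstyle\sum T_B\big\|\ge t\Big)\le2k\exp\{-t^2/(2v+2bt/3)\}.$$
The next lemma follows the truncation idea of Minsker (2018).

**LEMMA R1.** *Let $Z_B,Z'_B\in\mathbb C^k$, $B=1,\dots,M$, be independent. Suppose their covariances are at most $I$ and their means have squared norm at most $\mu$, where $k,\mu\le n^4$. Without knowing $\mu$, one can compute $\hat E$ in polynomial time such that w.h.p.*
$$\Big\|\hat E-M^{-1}\sum_BEZ_B(EZ_B')^*\Big\|\lesssim\{\ell(1+\mu)(k+\mu)/M\}^{1/2}.$$

PROOF. For dyadic $v\in[1,n^9]$, put $\theta=(vM/\ell)^{1/2}$. Let $\hat E_v$ be the average of $Z_BZ_B'^*\,1\{|Z_B||Z_B'|\le\theta\}$.

Suppose $v\ge(1+\mu)(k+\mu)$. For unit vectors $x,y$, the truncation bias of $x^*Z_BZ_B'^*y$ is at most
$$\theta^{-1}E(|x^*Z_B||Z_B|)\,E(|y^*Z'_B||Z'_B|)\le v/\theta.$$
Both matrix second moments of each summand have norm at most $v$. Matrix Bernstein then shows that $\hat E_v$ has error at most $C(v\ell/M)^{1/2}$ w.h.p.

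Finally apply the rule of Lepski (1990). Choose the least $\hat v$ such that $\|\hat E_v-\hat E_{\hat v}\|\le2C(v\ell/M)^{1/2}$ for all $v\ge\hat v$. The first dyadic $v\ge(1+\mu)(k+\mu)$ has this property, and the triangle inequality finishes the proof. ■

**LEMMA R2.** *Let $(\sigma,W)$ be good and $\delta\ge n^{-\gamma_c}$. Suppose $g\in\Sigma$, $\|m-g\|_\infty\le\Delta\le\Delta_0$ and $W\Delta>1/8$. Then w.h.p. the routine of Section 2.3 returns a function within $\Delta/2$ of $m$.*

PROOF. Put $e=m-g$. We show by induction that every field reached has $H\ge1/(8\Delta)$ and the following structure. In each copy the $Z_B$ are independent, have covariance at most $I$, and satisfy
$$|EZ_{B,k}-b_ke^{i\omega_ke(x_B)}|\le\eta_p|b_k|+n^{-10},\qquad\eta_p=C_5^{p+1}\tau.\tag{12}$$
Here $\omega_k$ are the frequencies of the field. The unknown vector $b$ is the same for all cells and copies, and $|b|^2\le n^3$. The constant $C_5\ge2$ does not depend on $\tau$. We take $\tau=\ell^{-2-\log_2C_5}$, so that $\eta_p\le1/\ell$ at every permitted level.

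Define
$$\alpha=|b|^2,\qquad\varrho_1=\frac{M\alpha^2}{KQ},\qquad\varrho_2=\frac{M\alpha}K .$$
We also show that
$$\alpha\ge\Lambda^2,\qquad\varrho_1\ge\Lambda^2,\qquad\varrho_2\ge\Lambda,\tag{13}$$
where $\Lambda\ge\ell^4/\tau$ is a power of $\ell$ fixed below. Write $x\succeq y$ if $x\ge\ell^{-C}y$, with $C$ independent of $a$, $\Lambda$ and the level.

*Level 0.* By (9), $M\le n_0/\ell^2$ when $a$ is large. Equations (7) and (8) give the required structure, with $b=(N/C_4)^{1/2}\phi$. By (9), $\alpha\succeq\ell^a$. Moreover $M\succeq W^{1/s}$, $W\succeq K$ and $W\Delta_0\succeq Q$. Hence
$$\varrho_2\succeq\alpha,\qquad\varrho_1\succeq\alpha^2/(W^{2-1/s}\Delta_0).$$
If $s\le1/2$, the last denominator is at most one. Otherwise $W\le\ell n^{\gamma_c}$ and $\gamma_c(2-1/s)=s/(2s+1)$, so it is at most a fixed power of $\ell$. Thus (13) holds when $a$ is large enough in terms of $\Lambda$. This is the only use of the restriction on $\delta$.

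*Projection.* Let $b^j$ be the part of $b$ in band $j$, and let $\alpha_j=|b^j|^2$. Within the band, $|(\omega_k-\nu_j)e|\le\tau$. Therefore
$$|EZ_B^j-e^{i\nu_je(x_B)}b^j|\le2\eta_p|b^j|+n^{-9}.\tag{14}$$
The unknown phase cancels in the product of two copies. Also $\Delta_0^{-1/s}\lesssim M\le n$, so $\ell/M\to0$. Lemma R1 thus gives, for a suitable $C_3$,
$$\|\hat E_j-b^jb^{j*}\|\le\alpha_j/100+\lambda_j.$$

A band that is not retained has $\alpha_j\le105\lambda_j$. By Cauchy–Schwarz and (13),
$$\sum_j\lambda_j\le C_3\,\alpha\,\{(\ell/\varrho_1)^{1/2}+\ell/\varrho_2\}=o(\alpha).$$
So the retained bands carry at least half of $\alpha$.

A retained band has $\alpha_j\ge100\lambda_j\ge n^{-1/2}$, and hence $\|\hat E_j-b^jb^{j*}\|\le\alpha_j/50$. Consequently $|\hat\alpha_j/\alpha_j-1|\le0.02$, and $q_j=u_j^*b^j$ satisfies $|q_j|\ge0.96|b^j|$. For a new copy, (14) gives
$$Ez_{B,j}=q_je^{i\nu_je(x_B)}\{1+O(\eta_p)\}.\tag{15}$$
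The $u_j$ have disjoint supports, so $(z_{B,j})_j$ has covariance at most $I$.

*Stopping.* Suppose a retained band has $\hat\alpha_j\ge\ell^2$. By (5) and (15), the medians equal $q_je^{i\nu_je(x_B)}\{1+O(1/\ell)\}$. Between adjacent cells, $\nu_je$ changes by at most $2\tau$. Hence $\vartheta_B=\nu_je(x_B)+\text{constant}+O(1/\ell)$. By (6), the returned function has error $O(1/(\ell H))\le\Delta/2$.

*Multiplication.* Suppose instead that the routine continues. Let the chosen group have $J$ bands. There are $O(\ell)$ groups, so
$$Jw\gtrsim\alpha/\ell,\qquad w\le\ell^2,\qquad J\le\min(K,Q).$$
By (13), $\tau J\to\infty$. There are $\asymp\tau J$ pairs, whose gaps are at least $1/\Delta$ and sum to at most $H$. Marking the new field by $+$, we get
$$K_+\gtrsim\tau J/\ell,\qquad 1/(2\Delta)\le H_+\lesssim H/(\tau J).$$
Since $s\le1$, it follows that
$$R=M/M_+\asymp(H/H_+)^{1/s}\succeq J,\qquad Q/Q_+\asymp H/H_+\succeq J.\tag{16}$$

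Let $x,y$ be independent vectors with covariance at most $I$ and coordinate means bounded by $\mu$. Conditioning on $y$ shows that
$$\operatorname{Var}\Big(\sum_k v_kx_ky_k\Big)\le(1+2\mu^2)|v|^2.$$
Here $\mu^2\le1.1\ell^2$, so (4) has covariance at most $I$. Within $B_+$, the phase $(\nu_{j'}-\nu_j)e$ varies by at most $2\tau$. Thus (15) gives (12) at the next level, with
$$b^+_{(j,j')}=\{R/(5\ell^2)\}^{1/2}q_{j'}\bar q_j.$$
In particular $\alpha_+\asymp RK_+w^2/\ell^2$, which is at most $n^3$. Using (16), $K_+\succeq J$ and $w\succeq\alpha/J$, we obtain
$$\alpha_+\succeq\alpha^2,\qquad\varrho_{2+}\asymp\frac{Mw^2}{\ell^2}\succeq\frac{M\alpha^2}{J^2}\ge\varrho_1,\qquad\varrho_{1+}=\frac{\varrho_{2+}\alpha_+}{Q_+}\succeq\frac{M\alpha^4}{JQ}\ge\alpha^2\varrho_1.$$
Choose $\Lambda$ to exceed the factors lost in these three inequalities. Then (13) is preserved.

*Termination.* We have $\alpha_+/\Lambda\ge(\alpha/\Lambda)^2$, so $\alpha\ge\Lambda^{2^p}$ at level $p$. A field at which the routine does not stop has $\alpha\lesssim\ell^2K\le n^2$. These bounds conflict once $2^p\ge\ell$. The routine therefore stops at a permitted level. ■

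#### 5.2.3 The Templates

By Lemma T2 we may assume $\delta<\Delta_0$ and consider the good pair. By (9), $(\ell^3W^{1/s}/n_0)^{1/2}=o(|\phi|)$.

*Part (i).* The logarithms of the sizes of the two nets are $O(W^{1/s})$ and $O(\ell^2W)$. The argument for (5) and a union bound show that, w.h.p., every median is within $o(|\phi|)$ of the range of its group expectations.

By (7), these expectations are at most $S(u)+o(|\phi|)$. For the net points nearest to $m$ and to $\phi/|\phi|$, we have $|\omega(m-g)|\le1/4$, so they are at least $(5/8-o(1))|\phi|$. The maximizer therefore has $S(u)\ge|\phi|/2$.

*Part (ii).* Lemma R2 is applied $O(\ell)$ times, and each application uses $O(\ell^2)$ subsamples. At the end $\|m-g\|_\infty\le1/(8W)$. By (5), (7) and (8), the vector $\hat\phi$ of robust means satisfies
$$|\hat\phi-\phi|\le(\sqrt2/4+o(1))|\phi|+C(\ell^3W/n_0)^{1/2}\le|\phi|/2.$$
So $u=\hat\phi/|\hat\phi|$ has $S(u)\ge|u^*\phi|\ge|\phi|/2$.

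Lemma T2 now proves both parts. Finally, if $s\le s_*$ then $\gamma_c\ge s$, and every nonempty $\mathcal F_n(\delta)$ has $\delta\ge n^{-s}$. ■

### 5.3 Proof of Proposition 1

Let $\zeta(y)=1/(\pi\cosh y)$, and let $\psi$ be its convolution with the uniform density on $[-\frac12,\frac12]$. Then $\sum_{j\in\mathbb Z}\psi(y+j)=1$ and $0.19\le\psi(y)e^{|y|}\le1.05$.

Let $p$ be 1-periodic, with mean one and values in $[\frac12,\frac32]$. Then $\psi p$ and its sufficiently small translates lie in $\mathcal F$. The periodization of $(\psi p)_\delta$ is $p_\delta$. By Cauchy–Schwarz,
$$I_\delta(\psi p)\ge\int_0^1(p_\delta')^2/p_\delta\ge\tfrac23\int_0^1(p_\delta')^2.\tag{17}$$

Take $p=1+\frac12\cos2\pi ky$ with $k=\lceil C\{\ell^a/(n\delta^{2+1/s})\}^{1/2}\rceil$. Then $k\to\infty$ and $k\delta\to0$. For large $C$, (17) puts $f=\psi p$ in $\mathcal F_n(\delta)$, while $I(f)\lesssim k^2$.

Compare $m=0$ with $m(x)=(\delta'-L|x-(1,\dots,1)|_\infty^\beta)_+$, where $\delta'=\delta\ell^{-a}$. The squared Hellinger distance between the two sample laws is $O(n\delta'^{\,2+1/s}k^2)=o(1)$. Le Cam's two-point bound gives the result. ■

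### 5.4 Proof of Theorem 2

#### 5.4.1 The Prior

Fix a small $\kappa>0$ and set
$$h_1=n^{-1/(2\beta+1)-\kappa},\qquad h_2=(\delta n^\kappa)^{1/\beta},\qquad\Delta_l=h_l^\beta\quad(l=1,2),$$
$$K=\lceil1/\delta\rceil,\qquad\rho^2=n^{\kappa-1}\delta^{-1/\beta},\qquad G=\lceil n^{\kappa/4}\rceil.$$
Since $\beta/(2\beta+1)\le\gamma_c<\gamma<\beta$, for small $\kappa$ we have $h_2\le h_1$ and $\rho^2\le n^{-\kappa}$.

Let $\chi(x)=(1-|x|)_+$ and $L_0=\min(L,1)/4$. Let the $\theta_{lj}$ be independent, each an average of $G$ independent uniform variables on $[-1,1]$. Put
$$m^\circ(x)=L_0\sum_{l=1}^2\Delta_l\sum_{j\in\mathbb Z}\theta_{lj}\,\chi(x/h_l-j).$$
This function is β-Hölder with constant $L$, and $|m^\circ|\le\Delta_1/2$.

Independently, take $\xi_K,\dots,\xi_{2K-1}$ independent and uniform on the unit circle, and set $\xi_{-k}=\bar\xi_k$. Put
$$p(y)=1+\rho K^{-1/2}\sum_{K\le|k|<2K}\xi_ke^{2\pi iky}.$$
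Hoeffding's inequality on a grid of $n^3$ points shows that $\|p-1\|_\infty\le1/2$ except with probability $e^{-cn^\kappa}$. We condition the prior on this event.

Let $\Theta_n$ consist of the resulting pairs
$$m=m^\circ-m^\circ(0),\qquad f=(\psi p)(\cdot-m^\circ(0)).$$
By (17), $I_\delta(f)\gtrsim\rho^2/\delta^2$, so $n\delta^{2+1/\beta}I_\delta(f)\gtrsim n^\kappa$. Hence $\Theta_n\subset\Sigma\times\mathcal F_n(\delta)$.

With probability tending to one, every interval of length $x\ge h_2$ contains $O(nx)$ design points. For part (i) we fix such a design.

Given the parameters, draw independent $U_i\in[0,1)$ and $Z_i\in\mathbb R$ with densities $p(\cdot-m^\circ(X_i))$ and $\zeta(\cdot-m^\circ(X_i))$. The point of $U_i+\mathbb Z$ nearest to $Z_i$ has the law of $Y_i$. An estimator of order $D$ is thus a function of order at most $2D$ of these $2n$ observations.

#### 5.4.2 Two Lemmas

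The first lemma adapts the argument of Schramm and Wein (2022) to general observations.

**LEMMA L1.** *Given a random parameter, let the $O_i$ be independent, with densities $1+v_i\in[\frac12,2]$ relative to fixed probability measures $\mu_i$. Let $x$ be a bounded function of the parameter. Let $\mathcal C_S(o)$ be the joint cumulant, under the prior, of $x$ and $(v_i(o_i))_{i\in S}$. Then every square-integrable $F$ of order at most $D$ satisfies*
$$(ExF)^2\le EF^2\sum_{|S|\le D}2^{|S|}\|\mathcal C_S\|_{L^2(\mu)}^2 .$$

PROOF. Write $F=\sum_{|T|\le D}F_T$ in its Hoeffding decomposition under $\mu=\otimes_i\mu_i$. Put $v_T=\prod_{i\in T}v_i$ and
$$R_S=\sum_{T\supset S}\int F_T\,v_{T\setminus S}\,d\mu_{T\setminus S}.$$
Let $P_i$ and $\mu_i$ also denote integration of coordinate $i$ under its conditional law and under its reference law, respectively.

Under the conditional law, the $S$-component of $F$ is $\prod_{i\in S}(I-P_i)R_S$. Its squared norm is at least $2^{-|S|}$ times its squared norm under $\mu$. The orthogonal projection $\prod_{i\in S}(I-\mu_i)$ maps it to $R_S$. Summing over $S$ and applying Jensen's inequality to the prior gives
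$$EF^2\ge\sum_S2^{-|S|}\|ER_S\|_{L^2(\mu)}^2 .$$

The moment–cumulant formula gives $E(xv_T)=\sum_{S\subset T}\mathcal C_S\,Ev_{T\setminus S}$. Hence
$$ExF=\sum_T\langle F_T,E(xv_T)\rangle=\sum_S\langle\mathcal C_S,ER_S\rangle .$$
Cauchy–Schwarz finishes the proof. ■

**LEMMA L2.** *Let $\theta$ have the law of $\theta_{lj}$. Let $\Phi$ be analytic and bounded by one on the closed disc of radius 2. If $|t|\ge5G$, then $|Ee^{it\theta}\Phi(\theta)|\le3\cdot2^{-G}$.*

PROOF. The characteristic function $\{\sin(w/G)/(w/G)\}^G$ has modulus at most $2^{-G}$ on the disc $|w-t|\le G$. Cauchy's estimate gives $|E\theta^je^{it\theta}|\le j!\,G^{-j}2^{-G}\le2^{-G}$ for $j\le G$. For $j>G$ the same moment is at most one. The $j$th Taylor coefficient of $\Phi$ is at most $2^{-j}$. Summing over $j$ gives the claim. ■

#### 5.4.3 The Cumulants

Let $D=\lfloor n^c\rfloor$ with $c<\kappa/4$. Apply Lemma L1, with order $2D$, to $x=m^\circ(x_0)$ for $x_0\in\{0,1\}$. Use the uniform reference law for $U_i$ and the density $\zeta$ for $Z_i$. Call the resulting sum $\Gamma$. The empty set contributes $(Ex)^2=0$. We show that
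$$\Gamma\lesssim\Delta_1^2n^{-\kappa/2}.\tag{18}$$

Write $m_i=m^\circ(X_i)$. For a $Z$-observation,
$$v_i(z)=(\cosh m_i-\tanh z\,\sinh m_i)^{-1}-1.$$
This has modulus at most $\Delta_1$. It and $x$ remain analytic and bounded by one when any single $\theta_{lj}$ ranges over the disc of radius 2.

For a $U$-observation, expand $v_i$ in its Fourier series. A *configuration* is a set of $r$ observations, $1\le r\le2D$, together with a label $k_i$, $K\le|k_i|<2K$, for each of its $U$-observations. Suppose it has $u$ observations of type $U$ and $z$ of type $Z$. By Parseval's identity, it contributes to $\Gamma$ the factor $2^r(\rho^2/K)^u$ times the mean square of the joint cumulant of
$$x,\qquad\big(\xi_{k_i}e^{-2\pi ik_im_i}\big)_{i\text{ of type }U},\qquad(v_i)_{i\text{ of type }Z}.\tag{19}$$

A cumulant is a sum over partitions of products of block moments. The absolute values of its coefficients add to at most $(r+1)^{r+1}$. So the cumulant of (19) is at most $(r+1)^{r+1}\Delta_1^{1+z}$.

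There are $n^{O(D)}$ configurations, and $D\ell=o(G)$. Terms of size $n^{O(D)}2^{-G}$ in the cumulants are therefore negligible in (18). In particular, we may remove the conditioning of $\xi$ when bounding them.

Join any two of the $r+1$ locations, including $x_0$, that are within $2h_1$ of each other. Call the connected components *clusters*. A configuration is negligible unless it has the following four properties.

(a) *Each label $k$ occurs as often as $-k$.* Otherwise, rotating $\xi_k$ shows that the cumulant is zero.

(b) *The clusters are connected when we link those containing labels of equal absolute value.* Otherwise (19) splits into two independent families, and the cumulant is zero.

(c) *In each cluster the labels sum to at most $T=CD^2G/\Delta_1$ in absolute value.* At most $2r$ of the functions $\chi(\cdot/h_1-j)$ are nonzero at the cluster's $U$-locations. They sum to one there and vanish on the other clusters. If (c) fails, some $j$ therefore has $|\sum_ik_i\chi(X_i/h_1-j)|>T/(2r)$. In every partition, one block carries at least a fraction $1/(r+1)$ of this sum. Lemma L2, applied to $\theta_{1j}$, bounds that block's moment by $3\cdot2^{-G}$.

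(d) *Every $U$-location has another within $2h_2$.* Otherwise some $\chi(\cdot/h_2-j)$ is at least $1/2$ at that location and zero at all other $U$-locations. Lemma L2 then applies to $\theta_{2j}$, because $\pi L_0\Delta_2K\ge5G$.

By (a), we can match labels $k$ with labels $-k$. This gives a multigraph on the clusters with $e=u/2$ edges. It has no bridge: summing (c) over one side of a bridge would give $K\le(r+1)T$, which is false for small $\kappa$.

If the multigraph is disconnected, (b) supplies two edges in different components with the same $|k|$. Neither is a bridge, so exchanging their partners merges the two components. We may therefore choose the matching so that the multigraph is connected. If there are $N+1$ clusters, then $N\le e$.

We now count configurations with given $e$, $z$ and $N$, so that $r=2e+z$. Joining $U$-locations within $2h_2$ of each other gives at most $e$ *groups*, by (d). There are at most $(Cr)^{Cr}$ abstract patterns of types, clusters, groups, matching and spanning tree. Fix one.

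*Locations.* The cluster of $x_0$ lies in a known interval of length $O(rh_1)$. Each other cluster lies in one of $O(1/h_1)$ such intervals. Given these intervals, each $Z$-observation and the first member of each group has $O(rnh_1)$ possible locations. Each further member of a group has $O(rnh_2)$. The total is at most
$$(Cr)^{Cr}\,h_1^{-N}(nh_1)^{z+e}(nh_2)^e .$$

*Labels.* Each edge outside the spanning tree has $2K$ possible labels. Remove the leaves of the tree one at a time. By (c), each tree edge then has at most $2T+1$ possible labels. The total is at most $(2K)^{e-N}(3T)^N$.

These configurations therefore contribute at most
$$\Delta_1^2\,(Cr)^{Cr}\,(nh_1\Delta_1^2)^z\,w_1^{\,e-N}w_2^{\,N},\qquad w_1=\frac{n^2h_1h_2\rho^4}{K},\quad w_2=\frac{w_1T}{Kh_1}.$$
We have $nh_1\Delta_1^2\le n^{-\kappa}$. Using $\beta>1/2$ and $\gamma<\beta$,
$$w_1\le n^{4\kappa}h_1\delta^{1-1/\beta}\le n^{4\kappa-\beta(2\beta-1)/(2\beta+1)}.$$
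Using $\gamma_c(2-1/\beta)=\beta/(2\beta+1)$,
$$w_2\lesssim n^{4\kappa}D^2G\,\delta^{2-1/\beta}/\Delta_1\lesssim n^{6\kappa-(\gamma-\gamma_c)(2-1/\beta)}.$$
Since $\gamma>\gamma_c$, both $w_1$ and $w_2$ are at most $n^{-2\kappa}$ for small $\kappa$. Apart from negligible terms,
$$\Gamma\lesssim\Delta_1^2\sum_{r=1}^{2D}\{(Cr)^Cn^{-\kappa}\}^r.$$
This proves (18) when $c$ is small enough.

The target $m(1)=m^\circ(1)-m^\circ(0)$ has mean zero. The coefficient $\theta_{10}$ alone gives it variance at least $L_0^2\Delta_1^2/(3G)$. Lemma L1 and (18), at both values of $x_0$, yield
$$E\{F-m(1)\}^2\ge Em(1)^2-C\Delta_1^2n^{-\kappa/2}\gtrsim\Delta_1^2n^{-\kappa/4}.$$
Average over the design and take $\kappa<\epsilon/3$. This proves part (i).

#### 5.4.4 A Low-Order Oracle

Given $f$, form its 1-periodization $\bar p=p(\cdot-m^\circ(0))$. Fix a small $c_0>0$, and use the $N_0$ observations with $L|X_i-1|^\beta\le c_0\delta$. Except with probability $e^{-cn^\kappa}$, we have $N_0\rho^2\asymp n^\kappa$. If this fails, output zero.

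For $t\in c_0\delta\mathbb Z\cap[-\frac14,\frac14]$, put
$$L_n(t)=(2\rho^2N_0)^{-1}\sum_i\{\bar p(Y_i-t)-1\}.$$
Its conditional mean is the average over $i$ of $K^{-1}\sum_{k=K}^{2K-1}\cos2\pi k(m(X_i)-t)$. This is at least $0.9$ at the grid point nearest to $m(1)$. By the bound for geometric sums, it is at most $0.1$ in absolute value when $|t-m(1)|\ge6\delta$.

The summands $\bar p(Y_i-t)-1$ are bounded and have variance $O(\rho^2)$. By Bernstein's inequality, every $L_n(t)$ is within $0.1$ of its mean, except with probability $e^{-cn^\kappa}$.

For any constant $C$, there is a polynomial $\Pi$ of degree $O(\ell)$ that maps $[-C,C]$ into $[0,1]$, is at most $n^{-3}$ on $[-C,0.2]$, and is at least $1-n^{-3}$ on $[0.8,C]$. A Bernstein polynomial of a step function has these properties. Take $C$ large and define
$$F=\tfrac14-c_0\delta\sum_t\Pi\Big(\sum_{t'\le t}\Pi(L_n(t'))\Big).$$
This estimator has order $O(\ell^2)$.

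On the event above, the inner sum lies in $[0,C]$. It is at most $0.2$ for $t\le m(1)-6\delta$ and at least $0.8$ for $t\ge m(1)+\delta$. Hence $F=m(1)+O(\delta)$. Always $|F|\le n^{O(\ell^2)}$, so the exceptional events contribute $o(\delta^2)$ to the risk. This proves part (ii). ■
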